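# How Much Variance Does a Replayed Reward Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial Replay (AR) compares two bandit policies by letting the second reuse rewards observed by the first. It saves users and, under conditions on the policies, variance. We ask how the two savings are related. Suppose the $K$ arms have a common mean and a common variance $\sigma^2$. For non-adaptive policies, each replay removes exactly $2\sigma^2$ of variance. For arbitrary adaptive policies and every horizon, we show that it removes between $\sigma^2$ and $(K+1)\sigma^2$, and that both constants are sharp. If a fraction $\rho$ of the rewards is replayed, the possible fractions of variance removed form, up to closure, exactly the interval $[\rho/(2-\rho),1]$. Over a horizon $T$, slightly more than $\sqrt T$ replays can remove almost all the variance, whereas $o(\sqrt T)$ replays of bounded rewards remove almost none. Finally, consider a fixed instance whose unique optimal arm has variance $\sigma_*^2$. For large $T$, AR beats independent runs whenever the two expected regrets sum to at most $(\sigma_*-\varepsilon)\sqrt{T/\log T}$. The constant $\sigma_*$ is sharp, and the guarantee covers Thompson sampling.

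## 1. Introduction

A platform choosing between two recommendation algorithms can run each on its own stream of $T$ users and subtract the total rewards. Meng, Chen and Gao (2026) proposed a cheaper experiment, Artificial Replay. The control policy runs first. The treatment policy is then served the control's recorded rewards, arm by arm and in order, and meets a real user only when the record of the requested arm is exhausted.

Their variance guarantee is asymptotic. It requires a unique optimal arm, and it requires the pull count of every other arm to have mean and variance $o(T)$. Under these conditions almost every reward is replayed and almost all the variance disappears. An experimenter often cannot rely on them. New items may be practically indistinguishable, so that the two policies settle on different arms. Optimized algorithms can also have heavy-tailed pull counts (Fan and Glynn, 2021).

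This raises a question that makes sense for every pair of policies: *how much variance does a replayed reward remove?* If the policies ignore their observations, the noise in a replayed reward cancels from both totals and nothing else changes. If they adapt, each policy helps to decide which of the other's rewards are shared. The shared rewards are then a selected sample, and even the sign of the effect is unclear.

We make three contributions.

- **An identity for the saving.** We express the covariance of the two policies' reward noise as a sum of two nonnegative terms (Proposition 1). When the arm means are equal, AR is therefore never worse than independent runs, at any horizon and for any policies. Theorem 1 gives sharp bounds on the saving per replay.

- **The exact relation between replay and variance reduction.** Theorem 2 determines all attainable pairs of replay fraction and variance reduction. In particular, two policies can share a vanishing fraction of their rewards and still have almost perfectly correlated totals. Theorem 3 locates the threshold for this at $\sqrt T$ replays.

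- **A sharp regret condition for unequal means.** Theorem 4 shows that a bound on expected regret alone guarantees variance reduction, and finds the threshold with its constant. Proposition 2 shows that AR can increase the variance when Thompson sampling is tested against a static control.

### 1.1 Literature Review

The closest work is Meng, Chen and Gao (2026), who adapt the replay mechanism of Banerjee et al. (2022) to experimentation. We use their shared-reward-stack model. They point out that the finite-horizon covariance is difficult to analyze for arbitrary policies, and they give only numerical evidence for Thompson sampling.

Wen (2026) couples several policies by sharing feedback within a round. The variance of a contrast is bounded there by the expected number of mismatches and the variances of the realized regrets. Our Corollary 1 is a bound of that type for AR. Such bounds do not determine the sign of the saving when mismatches are frequent or regret is heavy-tailed. Jeunen (2026) and Konishi, Ushiku and Saito (2026) exploit overlap between static policies. Praharaj et al. (2026) evaluate adaptive policies in a fitted simulator.

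AR is a form of *common random numbers*. This technique can increase variance (Wright and Ramsay, 1979), and its classical guarantees rest on monotonicity or continuity (Glasserman and Yao, 1992). We assume neither.

Several of our tools are classical. Vectors of pull counts are multiparameter stopping points (Mandelbaum and Vanderbei, 1981), to which we apply Wald's identities. The construction in Section 3 uses the optimality of greedy interval scheduling (Kleinberg and Tardos, 2006, Section 4.1). It is close in spirit to the duality of forward and backward coalescing paths (Tóth and Werner, 1998) and to the low-revealment algorithms of Benjamini, Schramm and Wilson (2005). Theorem 2 uses Skorokhod's two-point embedding. Theorem 4 uses a change-of-measure bound familiar from adaptive data analysis (Russo and Zou, 2016).

Section 2 sets up the problem, Section 3 presents the main construction, and Section 4 derives the identity. Section 5 states the main results, Section 6 applies them to Thompson sampling, and Section 7 concludes. All proofs are in the appendices.

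## 2. Problem Formulation

We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and its standard deviation is $\operatorname{sd}$.

### 2.1 Preliminary: Artificial Replay

Arm $a\in[K]$ has reward law $P_a$, mean $\mu_a$ and variance $\sigma_a^2\in(0,\infty)$. Let $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$. The optimal arm need not be unique.

Each arm carries a stack of *cells* $X_{a,1},X_{a,2},\dots$ with law $P_a$, and all cells are independent. Policies $\pi_0$ and $\pi_1$ each run for $T$ periods, with independent internal randomization. Either policy receives $X_{a,n}$ on its $n$th pull of arm $a$. Let $N_a^i$ be the number of pulls of arm $a$ by $\pi_i$, and let $Y_i$ be the total reward of $\pi_i$. Put
$$S_a(n)=\sum_{j=1}^n(X_{a,j}-\mu_a).$$

We use two results of Meng, Chen and Gao (2026). Their proofs do not use uniqueness of the optimal arm.

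- **(F1)** (Their Lemma 1 and Theorem 1.) The two trajectories in this model have the same joint law as in the AR experiment. Each trajectory alone has the law of a stand-alone run.
- **(F2)** (Their Corollary 2.) For each arm, $\mathbb E[S_a(N_a^0\wedge N_a^1)^2]=\sigma_a^2\,\mathbb E[N_a^0\wedge N_a^1]$.

### 2.2 The Two Savings

The AR estimator is $\hat\theta_{\rm AR}=Y_1-Y_0$. The naïve estimator $\hat\theta_{\rm b}$ is the same difference computed from independent runs. The expected numbers of replays and of real interactions are
$$n^{\rm r}=\sum_a\mathbb E[N_a^0\wedge N_a^1],\qquad n^{\rm e}=\sum_a\mathbb E[N_a^0\vee N_a^1]=2T-n^{\rm r}.$$
Thus AR saves $n^{\rm r}$ users. By (F1), the variance it saves is
$$D=\operatorname{Var}(\hat\theta_{\rm b})-\operatorname{Var}(\hat\theta_{\rm AR})=2\operatorname{Cov}(Y_0,Y_1).$$
We call $\rho=n^{\rm r}/T$ the *replay fraction* and $\gamma=D/\operatorname{Var}(\hat\theta_{\rm b})$ the *variance reduction*.

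Each total splits into noise and pseudo-regret:
$$Y_i=T\mu^*+U_i-G_i,\qquad U_i=\sum_aS_a(N_a^i),\qquad G_i=\sum_a\Delta_aN_a^i. \tag{1}$$
The expected regret of $\pi_i$ is $r_i=\mathbb E G_i$. We write $\Gamma=\mathbb E[U_0U_1]$. When all means are equal, $G_i=0$ and $D=2\Gamma$.

If the arms also have a common variance $\sigma^2$ and the policies ignore the rewards, then $D=2\sigma^2n^{\rm r}$ and $\gamma=\rho$. This is our benchmark.

## 3. Two Scans That Agree While Sharing Little

Take a catalogue of $n$ arms with Bernoulli($p$) rewards, $0<p<1$, and call a reward of 1 a *click*. Fix an integer $k\ge1$ and put $\kappa=1+kp$.

> **Algorithm 1 (skip after a click).**
> 1. Draw an offset that equals $0$ with probability $1/\kappa$, and equals each of $1,\dots,k$ with probability $p/\kappa$. Skip that many arms.
> 2. Pull the next arm once. If it gives a click, skip the following $k$ arms.
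> 3. Repeat step 2 until the catalogue is exhausted.

Scan 0 applies this rule in the order $1,\dots,n$. Scan 1 applies it in the order $n,\dots,1$, with an independent offset. Table 1 shows an outcome in which the scans have no arm in common, yet each obtains three clicks in five pulls.

**Table 1.** The two scans with $k=3$ and zero offsets. A dot marks a pull.

| Arm | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Reward | 0 | 1 | 0 | 1 | 1 | 1 | 0 | 1 | 0 | 0 | 1 | 0 | 1 | 0 |
| Scan 0 | • | • | | | | • | | | | • | • | | | |
| Scan 1 | | | | • | | | | • | • | | | | • | • |

Near-agreement holds on every outcome. Each scan greedily builds a set of clicks spaced more than $k$ apart, and the largest size of such a set does not depend on the direction of reading. Let $L_i$ and $H_i$ be the numbers of pulls and clicks of scan $i$.

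**Lemma 1.**

1. *On every outcome, $|H_0-H_1|\le1$, $|L_i+kH_i-n|\le k$ and $|L_0-L_1|\le3k$.*
2. *$\mathbb EL_i=n/\kappa$, and the expected number of arms pulled by both scans is $n/\kappa^2$.*

The scans therefore share only a fraction $1/\kappa$ of their pulls, while their totals stay within a bounded distance as $n\to\infty$. In Theorem 3 we turn them into policies with a fixed horizon.

## 4. Foundations: A Covariance Identity

A *sampler* uncovers cells one at a time, always taking the first covered cell of some stack. It chooses the stack using the values uncovered so far and randomness independent of the stacks. Its history includes that randomness. Let $a_t$ be the stack chosen at step $t$, and let $M_t$ be the sum of the first $t$ centered values.

**Lemma 2 (Wald's identities).** *If $\tau\le\tau'$ are integrable stopping times of a sampler's history, then*
$$\mathbb EM_\tau=0,\qquad \mathbb E[M_\tau M_{\tau'}]=\mathbb EM_\tau^2=\mathbb E\sum_{t\le\tau}\sigma_{a_t}^2 .$$

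Define the noise in the replayed rewards and in the real interactions by
$$I=\sum_aS_a(N_a^0\wedge N_a^1),\qquad W=\sum_aS_a(N_a^0\vee N_a^1).$$
Their variance-weighted counts are
$$v_\wedge=\sum_a\sigma_a^2\,\mathbb E[N_a^0\wedge N_a^1],\qquad v_\vee=\sum_a\sigma_a^2\,\mathbb E[N_a^0\vee N_a^1].$$

In general no sampler uncovers exactly the replayed cells, so Lemma 2 does not apply to $I$. The cells used by at least one policy can, however, be uncovered in two ways, by running either policy first. Applying Lemma 2 to both orders gives the following.

**Proposition 1.** *For every instance, horizon and pair of policies,*
$$2\Gamma=v_\wedge+\mathbb E I^2. \tag{2}$$
*Moreover, $\mathbb EW^2=v_\vee$, $\mathbb E[IW]=v_\wedge$ and $\mathbb E[U_0I]=\Gamma$.*

For non-adaptive policies the two terms in (2) are equal. Adaptivity can shrink or inflate the second term, but cannot make it negative.

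## 5. The Variance Saved by Replay

### The Saving per Replay

**Theorem 1.** *For every instance, horizon and pair of policies,*
$$v_\wedge\Big(1+\frac{v_\wedge}{v_\vee}\Big)\le2\Gamma\le(K+1)\,v_\wedge. \tag{3}$$
*If the arm means are equal, then $\gamma\ge v_\wedge/v_\vee$. If the arms also have a common variance $\sigma^2$, then*
$$\operatorname{Var}(\hat\theta_{\rm AR})\le\Big(1-\frac{n^{\rm r}}{n^{\rm e}}\Big)\operatorname{Var}(\hat\theta_{\rm b}),\qquad \sigma^2n^{\rm r}\le D\le(K+1)\sigma^2n^{\rm r}. \tag{4}$$
*For each $T\ge K\ge2$, the constants $1$ and $K+1$ in (4) cannot be improved.*

**Remark 1.** The ratio $n^{\rm r}/n^{\rm e}$ is the Jaccard index of the two samples, computed from expected sizes. The first bound in (4) also has a statistical reading. The average $(Y_0+Y_1)/(2T)$ is an unbiased estimator of the common mean based on $n^{\rm e}$ observations on average. For Gaussian rewards, the bound is the sequential information inequality of Wolfowitz (1947) applied to this estimator.

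Inequality (3) also turns the sufficient condition of Meng, Chen and Gao for sublinear variance into a necessary and sufficient one.

**Corollary 1.** *Suppose the optimal arm is unique. Let $\Delta_{\min}$ be the smallest positive gap and $\sigma_{\max}=\max_a\sigma_a$. Then*
$$\big|\operatorname{sd}(\hat\theta_{\rm AR})-\operatorname{sd}(G_0-G_1)\big|\le2\sigma_{\max}\sqrt{(r_0+r_1)/\Delta_{\min}}.$$
*Hence, for policies with sublinear regret, $\operatorname{Var}(\hat\theta_{\rm AR})=o(T)$ if and only if $\operatorname{Var}(G_0-G_1)=o(T)$.*

### The Attainable Region

Since $n^{\rm r}/n^{\rm e}=\rho/(2-\rho)$, Theorem 1 confines $(\rho,\gamma)$ to
$$\mathcal R=\Big\{(x,y):0\le x\le1,\ \frac{x}{2-x}\le y\le1\Big\}$$
when the arms are identical. No further constraint holds for all $K$.

**Theorem 2.** *Suppose all arms have the same nondegenerate law $P$ on $[0,1]$.*

1. *Every pair of policies has $(\rho,\gamma)\in\mathcal R$.*
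2. *For every $(x,y)\in\mathcal R$ and $\varepsilon>0$, there is a number of arms $K$, not depending on $P$, with the following property. For all sufficiently large $T$, some pair of policies has $|\rho-x|\le\varepsilon$ and $|\gamma-y|\le\varepsilon$.*

For example, replaying half of the rewards always removes at least a third of the variance, and a third is the best possible guarantee. At the other extreme, replaying 1% of the rewards can remove 99% of the variance. The latter needs many arms, because (4) gives $\gamma\le(K+1)\rho/2$.

### The Square-Root Threshold

We now let the number of arms grow with $T$ and ask how few replays can matter.

**Theorem 3.**

1. *Suppose rewards lie in $[0,1]$ and the arm means are equal. For all $K$, $T$, policies and $x>0$,*
$$\frac DT\le4x\,\frac{n^{\rm r}}{\sqrt T}+4(2x^2+1)e^{-2x^2}.$$
*In particular, $n^{\rm r}=o(\sqrt T)$ implies $D=o(T)$.*
2. *For each $p\in(0,1)$ there is a constant $C_p$ with the following property. For all integers $T\ge2$ and $1\le k\le\sqrt T$, there are two policies on at most $(k+1)T+1$ Bernoulli($p$) arms with*
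$$n^{\rm r}\le C_pT/k,\qquad\operatorname{Var}(\hat\theta_{\rm AR})\le C_pk^2,\qquad\operatorname{Var}(\hat\theta_{\rm b})=2p(1-p)T.$$

With $k$ large and fixed, an arbitrarily small replay fraction keeps the variance *bounded* as $T\to\infty$. With $k$ just below the order $\sqrt T$, any replay budget of larger order than $\sqrt T$ allows $\gamma\to1$.

### Unequal Means

When the means differ, one policy's noise can be correlated with the other's pseudo-regret, and $D$ can be negative. The next theorem shows how much regret this takes. We call the instance $\nu$-subgaussian if $\mathbb Ee^{\lambda(X_{a,1}-\mu_a)}\le e^{\nu^2\lambda^2/2}$ for all $a$ and all real $\lambda$.

**Theorem 4.** *Consider a $\nu$-subgaussian instance.*

1. *For every horizon and pair of policies,*
$$D\ge v_\wedge\Big(1+\frac{v_\wedge}{v_\vee}\Big)-2\nu\sum_{i:\,r_i>0}r_i\sqrt{2T\log\frac{\Delta_{\max}T}{r_i}}-2r_0r_1 .$$
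2. *Fix the instance, and suppose it has $K\ge2$ arms and a unique optimal arm, with variance $\sigma_*^2$. The policies may depend on $T$. If $\limsup_{T\to\infty}(r_0+r_1)\sqrt{\log T/T}\le\beta<\infty$, then*
$$\liminf_{T\to\infty}D/T\ge2\sigma_*(\sigma_*-\beta).$$
3. *On every instance as in part 2, and for every $\beta>0$, there are policies with $(r_0+r_1)\sqrt{\log T/T}\to\beta$ and $D/T\to2\sigma_*(\sigma_*-\beta)$.*

**Remark 2.** Under the assumptions of Meng, Chen and Gao, $D=(2\sigma_*^2+o(1))T$. Part 2 guarantees at least this saving for all policies with regret $o(\sqrt{T/\log T})$, however heavy the tails of their pull counts. The saving is additive. Corollary 1 describes the variance that remains.

## 6. Examples

### 6.1 Example 1: UCB1 Versus Thompson Sampling

Meng, Chen and Gao compare UCB1 with Thompson sampling on Bernoulli arms with means $0.7$ and $0.3$. They check their variance assumption for Thompson sampling by simulation. Both policies have logarithmic regret (Auer, Cesa-Bianchi and Fischer, 2002; Kaufmann, Korda and Munos, 2012). Theorem 4 therefore gives $\liminf D/T\ge0.42$ without that assumption.

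Their simulations also estimate $n^{\rm e}\approx10{,}076$ at $T=10^4$. Both arms have variance $0.21$, so (3) converts this count into
$$\operatorname{Var}(U_1-U_0)\le0.21\big(n^{\rm e}-(n^{\rm r})^2/n^{\rm e}\big)\approx63.$$
With independent runs, the same noise term has variance $4{,}200$.

### 6.2 Example 2: A Static Control Versus Thompson Sampling

A static incumbent that shows an inferior item has linear regret. Replay can then be harmful even when the treatment is a standard algorithm.

**Proposition 2.** *Consider two Bernoulli arms with $0<\mu_2<\mu_1<1$, and let $\pi_0$ always pull arm 2. For any fixed policy $\pi_1$,*
$$D=-2\mu_2(1-\mu_2)\,\frac{\partial r_1}{\partial\mu_2}.$$
*Let $\pi_1$ be Thompson sampling with uniform priors, and let $0<x<y<\mu_1$. For every sufficiently large $T$, some $\mu_2\in(x,y)$ has $\operatorname{Var}(\hat\theta_{\rm AR})>\operatorname{Var}(\hat\theta_{\rm b})$.*

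## 7. Conclusion and Future Directions

On the reward noise, a replay between adaptive policies is always worth at least half as much as a replay between non-adaptive ones, and it can be worth far more. Any harm from AR comes through the pseudo-regret. On a fixed instance with a unique optimal arm, harm requires regret of order at least $\sqrt{T/\log T}$.

The extremal policies in Theorems 1–4 are built for the purpose, and we have not located standard algorithms within $\mathcal R$. We also do not know the attainable region for a prescribed $K$, or the smallest variance for a given replay budget above $\sqrt T$. Theorem 3 identifies the threshold but does not claim that its rate $k^2$ is optimal.

## References

Auer, P., N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Banerjee, S., S. R. Sinclair, M. Tambe, L. Xu and C. L. Yu (2022). Artificial replay: A meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025.

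Benjamini, I., O. Schramm and D. B. Wilson (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Fan, L. and P. W. Glynn (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Glasserman, P. and D. D. Yao (1992). Some guidelines and guarantees for common random numbers. *Management Science* 38.

Jeunen, O. (2026). Accelerating A/B-tests with counterfactual estimation: Reducing variance through policy overlap. arXiv:2607.14604.

Kaufmann, E., N. Korda and R. Munos (2012). Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.

Kleinberg, J. and É. Tardos (2006). *Algorithm Design*. Addison-Wesley.

Konishi, K., M. Ushiku and Y. Saito (2026). A more accurate algorithm comparison through A/B testing using offline evaluation methods. arXiv:2607.01958.

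Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Mandelbaum, A. and R. J. Vanderbei (1981). Optimal stopping and supermartingales over partially ordered sets. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 57.

Meng, H., N. Chen and X. Gao (2026). Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.

Praharaj, S., C.-Y. Chang, K. Khamaru and K. W. Zhang (2026). Bandit simulation for average reward inference. arXiv:2606.00913.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Tóth, B. and W. Werner (1998). The true self-repelling motion. *Probability Theory and Related Fields* 111.

Wen, Y. (2026). Fast A/B/n testing: Exact multi-policy comparison via tree-coupled feedback sharing. arXiv:2608.12831.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics* 18.

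Wright, R. D. and T. E. Ramsay (1979). On the effectiveness of common random numbers. *Management Science* 25.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

*Part 1.* Among the arms whose first cell is a click, let $j_1<\dots<j_H$ be a largest set with consecutive differences at least $k+1$. The clicks found by either scan are spaced in this way, so $H_i\le H$.

Suppose $H\ge2$. Scan 0 starts at an arm with index at most $k+1<j_2$, so it finds its first click at or before $j_2$. If it finds its $l$th click at or before $j_{l+1}$ and $l+2\le H$, it resumes at or before $j_{l+1}+k+1\le j_{l+2}$. It then finds another click at or before $j_{l+2}$. Hence $H_0\ge H-1$, which is trivial when $H\le1$. By symmetry $H_1\ge H-1$, so $|H_0-H_1|\le1$.

The number of arms skipped by scan $i$ is its offset plus $kH_i$, minus the part of the last skip that runs past the end. The offset and this overrun both lie in $[0,k]$. This gives $|L_i+kH_i-n|\le k$, and then $|L_0-L_1|\le k|H_0-H_1|+2k\le3k$.

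*Part 2.* Let $c_j\in\{0,\dots,k\}$ be the number of arms that scan 0 has still to skip on reaching arm $j$. Arm $j$ is pulled exactly when $c_j=0$. The sequence $(c_j)$ is a Markov chain. It moves from $l\ge1$ to $l-1$. From $0$ it moves to $k$ with probability $p$, and otherwise stays at $0$.

The offset distribution is stationary for this chain, so each arm is pulled with probability $1/\kappa$. The same holds for scan 1.

Whether scan 0 pulls arm $j$ depends only on its offset and on arms $1,\dots,j-1$. Whether scan 1 does so depends only on its own offset and on arms $j+1,\dots,n$. These events are independent, so both scans pull arm $j$ with probability $1/\kappa^2$. ∎

### A.2 Proof of Lemma 2

Fix a cell $(a,n)$ and a step $t$. The event that this cell is uncovered at step $t$ is determined by the other cells and the sampler's randomness. On that event, so is the history before step $t$. Hence, given the history, the value uncovered at step $t$ has law $P_{a_t}$.

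It follows that $M_t$ and $M_t^2-\sum_{s\le t}\sigma_{a_s}^2$ are martingales. The stopped martingale $M_{t\wedge\tau'}$ has second moment at most $\max_a\sigma_a^2\,\mathbb E\tau'$, so it converges in $L^2$. Optional sampling gives all the claims. ∎

### A.3 Proof of Proposition 1

Put $v_i=\sum_a\sigma_a^2\,\mathbb EN_a^i$. Then $v_0+v_1=v_\wedge+v_\vee$ and $I=U_0+U_1-W$.

Consider the sampler that runs $\pi_0$ and then $\pi_1$, uncovering each cell when it is first needed. The times $\tau=T$ and $\tau'=\sum_aN_a^0\vee N_a^1$ are bounded stopping times, with $M_\tau=U_0$ and $M_{\tau'}=W$. Lemma 2 gives
$$\mathbb E[U_0W]=\mathbb EU_0^2=v_0,\qquad\mathbb EW^2=v_\vee.$$

The sampler that runs $\pi_1$ first uncovers the same cells in the end. Hence also $\mathbb E[U_1W]=\mathbb EU_1^2=v_1$. Expanding $I=U_0+U_1-W$ gives
$$\begin{aligned}
\mathbb EI^2&=v_0+v_1+2\Gamma-2(v_0+v_1)+v_\vee=2\Gamma-v_\wedge,\\
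\mathbb E[IW]&=v_0+v_1-v_\vee=v_\wedge,\\
\mathbb E[U_0I]&=v_0+\Gamma-v_0=\Gamma. \qquad∎
\end{aligned}$$

## Appendix B. Proofs for Sections 5 and 6

### B.1 Proof of Theorem 1

By Proposition 1 and the Cauchy–Schwarz inequality,
$$\mathbb EI^2\ge\frac{(\mathbb E[IW])^2}{\mathbb EW^2}=\frac{v_\wedge^2}{v_\vee}.$$
By (F2), $\mathbb EI^2\le K\sum_a\mathbb E[S_a(N_a^0\wedge N_a^1)^2]=Kv_\wedge$. Substituting both bounds into (2) proves (3).

With equal means, $D=2\Gamma$ and $\operatorname{Var}(\hat\theta_{\rm b})=v_0+v_1=v_\wedge+v_\vee$. Thus $\gamma\ge v_\wedge/v_\vee$. With equal variances, $v_\wedge=\sigma^2n^{\rm r}$ and $v_\vee=\sigma^2n^{\rm e}$, which gives (4).

For sharpness, let arm $a$ have rewards distributed as $\epsilon_a(B-p)$, where $B$ is Bernoulli($p$) and $\epsilon_a\in\{-1,1\}$. All arms have mean $0$ and variance $\sigma^2=p(1-p)$. Let $B_a$ be the Bernoulli variable in the first cell of arm $a$, and fix $2\le d\le K$.

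Policy $\pi_0$ pulls arms $1,\dots,d$ once each, breaking off as soon as it sees some $B_a=0$. It spends its remaining periods on arm 1. Policy $\pi_1$ does the same in the order $d,\dots,1$, and spends its remaining periods on arm $d$. With all indices in $[d]$,
$$N_a^0\wedge N_a^1=\prod_{b\ne a}B_b,\qquad I=\sum_a\epsilon_a(B_a-p)\prod_{b\ne a}B_b .$$
Hence $n^{\rm r}=dp^{d-1}$. In $\mathbb EI^2$, each diagonal term equals $\sigma^2p^{d-1}$, and the term indexed by $a\ne b$ equals $\epsilon_a\epsilon_b\sigma^2p^{d-1}(1-p)$. By (2),
$$\frac{D}{\sigma^2n^{\rm r}}=2+(1-p)\Big(\frac{(\epsilon_1+\dots+\epsilon_d)^2}{d}-1\Big).$$
Let $p\to0$. The ratio tends to $K+1$ if $d=K$ and all signs agree. It tends to $1$ if $d=2$ and $\epsilon_1=-\epsilon_2$. ∎

### B.2 Proof of Corollary 1

By (3),
$$\mathbb E(U_1-U_0)^2=v_\vee+v_\wedge-2\Gamma\le v_\vee-\frac{v_\wedge^2}{v_\vee}\le2(v_\vee-v_\wedge)\le2\sigma_{\max}^2\sum_a\mathbb E|N_a^0-N_a^1| .$$
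Both count vectors sum to $T$, so
$$\sum_a|N_a^0-N_a^1|\le2\sum_{a:\,\Delta_a>0}(N_a^0+N_a^1).$$
The right side has mean at most $2(r_0+r_1)/\Delta_{\min}$. By (1), $\hat\theta_{\rm AR}=(U_1-U_0)+(G_0-G_1)$. The triangle inequality for standard deviations finishes the proof. ∎

### B.3 Proof of Theorem 2

Part 1 follows from (4) and $\operatorname{Var}(\hat\theta_{\rm AR})\ge0$. We prove part 2 first in a model with no fixed horizon, and then embed that model in the bandit.

A *coin system* consists of independent centered variables $\xi_1,\dots,\xi_g$, called coins, and two procedures. Coin $j$ takes the two values $u_j>0$ and $-w_j<0$, so its variance is $s_j=u_jw_j$. Each procedure inspects distinct coins adaptively and then stops. It may use its own independent randomness.

Let $Q_i$ be the set inspected by procedure $i$, and let $Z_i=\sum_{j\in Q_i}\xi_j$. We require the *cost* $\mathbb E\sum_{j\in Q_i}s_j$ to be the same positive number for both procedures. By Lemma 2 it equals $\mathbb EZ_i^2$. After rescaling the coins so that the cost is 1, the *profile* of the system is
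$$\Big(\mathbb E\sum_{j\in Q_0\cap Q_1}s_j,\ \mathbb E[Z_0Z_1]\Big).$$

**Step 1: every point of $\mathcal R$ is a limit of profiles.**

For the lower boundary, let $B_1,B_2$ be independent Bernoulli($q$) variables with $0<q<1$. Put $\xi_1=B_1-q$, $\xi_2=q-B_2$ and $s=q(1-q)$. Procedure 0 inspects coin 1, and then coin 2 if $B_1=1$. Procedure 1 inspects coin 2, and then coin 1 if $B_2=1$.

The cost is $(1+q)s$, and $\mathbb E\sum_{j\in Q_0\cap Q_1}s_j=2qs$. Also,
$$Z_0+Z_1=\xi_1+(q+\xi_1)\xi_2+\xi_2+(q-\xi_2)\xi_1=(1+q)(\xi_1+\xi_2).$$
Taking second moments gives $\mathbb E[Z_0Z_1]=q(1+q)s$. The profile is therefore $(2q/(1+q),\,q)$. These points trace the arc $y=x/(2-x)$, $0<x<1$.

Next take the scans of Section 3 with $p=1/2$ and coins $X_{j,1}-1/2$. By Lemma 1, the cost is $n/(4\kappa)$, the first coordinate of the profile is $1/\kappa$, and $|Z_0-Z_1|\le4k$. The second coordinate thus tends to 1 as $n\to\infty$. Letting $k\to\infty$ afterwards shows that $(0,1)$ is a limit of profiles.

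The set of profiles is convex. Indeed, given two independent systems of cost 1, multiply their coins by $\sqrt\lambda$ and $\sqrt{1-\lambda}$, and run them one after the other. Since $\mathcal R$ is the convex hull of $(0,1)$ and the closed arc, the step is complete.

**Step 2: replacing coins by arms.**

By Step 1, we may assume that $(x,y)$ is the profile of a system of cost 1 with $g$ coins. Take $m$ copies of the system, with $m$ to be chosen. Use one arm for each coin of each copy, plus one spare arm, so that $K=mg+1$. Let $\sigma^2$ be the variance of $P$, and put $h=\sigma\sqrt{T/m}$. All limits below are as $T\to\infty$ with $m$ fixed.

To inspect coin $j$, pull its arm until the centered sum $S$ first leaves $(-w_jh,\,u_jh)$. Call this time $\tau_j$. Report $\xi_j'=u_j$ or $\xi_j'=-w_j$ according to the side of exit. Rewards lie in $[0,1]$, so $|S(\tau_j)-h\xi_j'|\le1$.

Apply Wald's second identity to truncated exit times. From any starting point in the interval, it bounds the mean exit time by
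$$e_j=\big((u_j+w_j)h+1\big)^2/\sigma^2.$$
The Markov property then gives
$$\mathbb E\tau_j^2\le2\sum_{t\ge0}\mathbb E(\tau_j-t)_+\le2e_j\,\mathbb E\tau_j\le2e_j^2. \tag{5}$$

Since $\mathbb ES(\tau_j)=0$, we have $|\mathbb E\xi_j'|\le1/h$, so the law of $\xi_j'$ tends to that of $\xi_j$. Since $\sigma^2\mathbb E\tau_j=\mathbb ES(\tau_j)^2$, we also have $\mathbb E\tau_j=(s_j+o(1))T/m$. The reported coins are independent, so their joint law with $(Q_0,Q_1)$ tends to that in the coin system.

Let procedure $i$ process the $m$ copies in turn. Write $\Lambda_i$ for its number of pulls, $\hat U_i$ for its centered reward, and $\Lambda_\wedge$ for the number of cells used by both procedures. Whether a procedure inspects a given coin is determined by its randomness and the other coins, so it is independent of that coin's stack. Therefore
$$\mathbb E\Lambda_i=(1+o(1))T,\qquad\mathbb E\Lambda_\wedge=(x+o(1))T.$$

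In each copy, the centered reward of procedure $i$ has mean zero and lies within $g$ of $h\sum_{j\in Q_i}\xi_j'$. The copies are independent, so
$$\mathbb E[\hat U_0\hat U_1]=mh^2(y+o(1))=\sigma^2T(y+o(1)).$$

Put $A=2\sum_j(u_j+w_j)^2$. By (5), for large $T$,
$$\operatorname{Var}(\Lambda_i)\le m\Big(\sum_j\|\tau_j\|_2\Big)^2\le A^2T^2/m.$$
Thus $\mathbb E|\Lambda_i-T|\le(\delta+o(1))T$, where $\delta=A/\sqrt m$.

**Step 3: fixing the horizon.**

Let $\pi_i$ follow procedure $i$ for at most $T$ pulls, and use the spare arm for any remaining periods. This changes its vector of pull counts by $|\Lambda_i-T|$ in $\ell^1$ norm. Hence $|\rho-x|\le2\delta+o(1)$.

Apply Lemma 2 to the sampler that runs procedure $i$ and then pulls the spare arm, with stopping times $T\wedge\Lambda_i$ and $T\vee\Lambda_i$. This gives $\mathbb E(U_i-\hat U_i)^2=\sigma^2\mathbb E|\Lambda_i-T|$. The lemma also gives $\mathbb EU_i^2=\sigma^2T$ and $\mathbb E\hat U_i^2=\sigma^2\mathbb E\Lambda_i$. Therefore
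$$\big|\Gamma-\mathbb E[\hat U_0\hat U_1]\big|\le\|U_0-\hat U_0\|_2\|U_1\|_2+\|\hat U_0\|_2\|U_1-\hat U_1\|_2\le(2\sqrt\delta+o(1))\sigma^2T .$$
Since $\gamma=\Gamma/(\sigma^2T)$, we get $|\gamma-y|\le2\sqrt\delta+o(1)$.

Choose $m$ so that $2\delta$ and $2\sqrt\delta$ are both less than $\varepsilon$. This choice does not depend on $P$. ∎

### B.4 Proof of Theorem 3

*Part 1.* Each centered reward has absolute value at most 1, so $\mathbb E|I|\le n^{\rm r}$. The Azuma–Hoeffding inequality gives $\mathbb P(|U_0|>z)\le2e^{-2z^2/T}$. Integrating this tail,
$$\eta^2:=\mathbb E\big[U_0^2\,\mathbb I\{|U_0|>x\sqrt T\}\big]\le T(2x^2+1)e^{-2x^2}.$$
Proposition 1 gives $\Gamma=\mathbb E[U_0I]$ and $\mathbb EI^2\le2\Gamma$. Splitting according to whether $|U_0|\le x\sqrt T$,
$$\Gamma\le x\sqrt T\,n^{\rm r}+\eta\sqrt{2\Gamma}\le x\sqrt T\,n^{\rm r}+\eta^2+\Gamma/2 .$$
Thus $D=2\Gamma\le4x\sqrt T\,n^{\rm r}+4\eta^2$. For the last assertion, recall that $D\ge0$, and let $T\to\infty$ and then $x\to\infty$.

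*Part 2.* Implied constants depend only on $p$. Put
$$\sigma^2=p(1-p),\qquad h=\frac{T}{2k},\qquad n=\lfloor\kappa(T-h)\rfloor .$$
Then $T-h-1\le n/\kappa\le T-h$. Use the $n$ catalogue arms and a spare arm labeled $0$. Policy $\pi_i$ follows scan $i$ for $L_i\wedge T$ periods, and then pulls arm $0$ for $(T-L_i)_+$ periods. Lemma 2 gives $\operatorname{Var}(\hat\theta_{\rm b})=2\sigma^2T$.

We first show that little is lost by truncating the scans. Let $Z_i=H_i-pL_i$ be the centered reward of the complete scan. By Lemmas 1 and 2, $\mathbb EZ_i^2=\sigma^2n/\kappa\le T$. Since $\kappa L_i=L_i+kH_i-kZ_i$, Lemma 1 gives
$$|L_i-n/\kappa|\le\frac{k(1+|Z_i|)}{\kappa}\le\frac{1+|Z_i|}{p}.$$
So $\operatorname{Var}(L_i)=O(T)$. Using $(z-h)_+\le z^2/(4h)$, we obtain
$$\mathbb E(L_i-T)_+\le\mathbb E(L_i-n/\kappa-h)_+\le\frac{\operatorname{Var}(L_i)}{4h}=O(k). \tag{6}$$

Replays occur only on catalogue arms pulled by both scans, and on arm $0$. Therefore
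$$n^{\rm r}\le\frac n{\kappa^2}+\mathbb E(T-L_0)_+\le\frac T{kp}+h+1+\mathbb E(L_0-T)_+ .$$
By (6) and $k\le\sqrt T$, this is $O(T/k)$.

Let $F_i$ be the centered reward that the complete scan $i$ collects after its $T$th pull. Then
$$\hat\theta_{\rm AR}=(Z_1-Z_0)-F_1+F_0+\big[S_0((T-L_1)_+)-S_0((T-L_0)_+)\big].$$
We bound these terms in turn.

- Lemma 1 gives $|Z_1-Z_0|\le1+3kp\le4k$.
- Lemma 2 and (6) give $\mathbb EF_i^2=\sigma^2\mathbb E(L_i-T)_+=O(k)$.
- The stack of arm $0$ is independent of $(L_0,L_1)$, so the bracket has second moment at most $\sigma^2\mathbb E|L_0-L_1|\le3k$.

Hence $\operatorname{Var}(\hat\theta_{\rm AR})=O(k^2)$. ∎

### B.5 Proof of Theorem 4

Put $V_i=U_i-G_i/2$. By (1) and $\mathbb EU_i=0$,
$$\operatorname{Cov}(Y_0,Y_1)=\Gamma-\mathbb E[V_0G_1]-\mathbb E[V_1G_0]-r_0r_1. \tag{7}$$
For $\lambda>0$, define
$$\psi_a(\lambda)=\log\mathbb Ee^{\lambda(X_{a,1}-\mu_a)},\qquad\Psi(\lambda)=\max_a\{\psi_a(\lambda)-\lambda\Delta_a/2\}.$$
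Conditioning period by period along the run of $\pi_i$ gives $\mathbb Ee^{\lambda V_i}\le e^{T\Psi(\lambda)}$.

If $r_i=0$, then $G_i=0$ almost surely and $\mathbb E[V_{1-i}G_i]=0$. Otherwise $G_i/r_i$ is a probability density bounded by $\Delta_{\max}T/r_i$. Jensen's inequality under this density gives
$$\frac{\lambda}{r_i}\,\mathbb E[V_{1-i}G_i]\le\log\mathbb E\Big[\frac{G_i}{r_i}e^{\lambda V_{1-i}}\Big]\le\log\frac{\Delta_{\max}T}{r_i}+T\Psi(\lambda). \tag{8}$$

*Part 1.* Use $\Psi(\lambda)\le\nu^2\lambda^2/2$ in (8) and optimize over $\lambda$. This yields
$$\mathbb E[V_{1-i}G_i]\le\nu r_i\sqrt{2T\log(\Delta_{\max}T/r_i)}.$$
Insert this bound and (3) into (7).

*Part 2.* Let $a^*$ be the optimal arm, and take $\lambda=\sqrt{\log T/T}/\sigma_*$. For large $T$, every $a\ne a^*$ satisfies
$$\psi_a(\lambda)-\lambda\Delta_a/2<0\le\psi_{a^*}(\lambda).$$
Hence $T\Psi(\lambda)=T\psi_{a^*}(\lambda)=(\tfrac12+o(1))\log T$. Since $\log z\le z$, we also have
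$$r_i\log\frac{\Delta_{\max}T}{r_i}\le\frac{r_i}2\log T+\Delta_{\max}\sqrt T .$$
Thus (8) gives
$$\mathbb E[V_{1-i}G_i]\le(1+o(1))\,\sigma_*r_i\sqrt{T\log T}+o(T).$$
The sum of these bounds over $i$ is at most $(\sigma_*\beta+o(1))T$.

Each policy makes $o(T)$ suboptimal pulls in expectation, so $v_\wedge/T$ and $v_\vee/T$ both tend to $\sigma_*^2$. By (3), $\Gamma\ge(\sigma_*^2-o(1))T$. Finally, $r_0r_1=O(T/\log T)$. The claim follows from (7).

*Part 3.* Fix a suboptimal arm $b$. For large $T$, put
$$\ell=\big\lceil T/\sqrt{\log T}\,\big\rceil,\qquad n=T-\ell,\qquad q=\frac{\beta\sqrt{T/\log T}}{\Delta_b\,\ell}\sim\frac{\beta}{\Delta_b\sqrt T}.$$
Choose $z$ with $\mathbb P(S_{a^*}(n)>z)\le q\le\mathbb P(S_{a^*}(n)\ge z)$.

Let $\pi_0$ always pull $a^*$. Policy $\pi_1$ pulls $a^*$ for $n$ periods. It switches to $b$ for the last $\ell$ periods if $S_{a^*}(n)>z$, and stays with $a^*$ if $S_{a^*}(n)<z$. At equality it randomizes, so that the switching event $E$ has probability exactly $q$. Then $r_0=0$ and $r_1=q\Delta_b\ell=\beta\sqrt{T/\log T}$.

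We have $Y_0-T\mu^*=S_{a^*}(T)$ and
$$Y_1-T\mu^*=S_{a^*}(n)+\mathbb I_{E^c}\big(S_{a^*}(T)-S_{a^*}(n)\big)+\mathbb I_E\big(S_b(\ell)-\Delta_b\ell\big).$$
By independence of the cells,
$$\operatorname{Cov}(Y_0,Y_1)=\sigma_*^2\big(n+(1-q)\ell\big)-\Delta_b\ell\,\mathbb E[S_{a^*}(n)\mathbb I_E]\le\sigma_*^2T-r_1z. \tag{9}$$

To bound $z$, we use the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1). It applies to i.i.d. summands whose moment generating function is finite near zero. If $x_n/\sqrt n\to\infty$ and $x_n/n\to0$, it gives
$$\log\mathbb P(S_{a^*}(n)>x_n)\sim-\frac{x_n^2}{2\sigma_*^2n}.$$
For fixed $\alpha\in(0,1)$, it follows that
$$\mathbb P\big(S_{a^*}(n)>\alpha\sigma_*\sqrt{T\log T}\big)=T^{-\alpha^2/2+o(1)},$$
which exceeds $q$ for large $T$. Hence $z>\alpha\sigma_*\sqrt{T\log T}$.

By (9), $\limsup D/T\le2\sigma_*(\sigma_*-\alpha\beta)$. Let $\alpha\uparrow1$ and combine this with part 2. ∎

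### B.6 Proof of Proposition 2

Here $Y_0-\mathbb EY_0=S_2(T)$. The total $Y_1$ depends on arm 2 only through its first $T$ cells. The score of these cells with respect to $\mu_2$ is $S_2(T)/(\mu_2(1-\mu_2))$. Differentiating the finite sum that defines $\mathbb EY_1=T\mu_1-r_1$ gives
$$-\frac{\partial r_1}{\partial\mu_2}=\frac{\operatorname{Cov}(Y_0,Y_1)}{\mu_2(1-\mu_2)},$$
which is the first claim.

For Thompson sampling, the upper bound of Kaufmann, Korda and Munos (2012) and the lower bound of Lai and Robbins (1985) give
$$\frac{r_1}{\log T}\to\frac{\mu_1-\mu_2}{\operatorname{kl}(\mu_2,\mu_1)},$$
where $\operatorname{kl}$ is the Bernoulli relative entropy. This limit is strictly increasing in $\mu_2\in(0,\mu_1)$, because $\operatorname{kl}(\cdot,\mu_1)$ is strictly convex and vanishes at $\mu_1$.

For large $T$, the regret at $\mu_2=y$ therefore exceeds the regret at $\mu_2=x$. By the mean value theorem, $\partial r_1/\partial\mu_2>0$ at some point of $(x,y)$, and there $D<0$. ∎
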